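# Sample Compression for Real-Valued Classes without the Dual Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke, Kontorovich and Sadigurschi compress real-valued samples, with uniform error $\varepsilon$, to size $\tilde O(dd^*)$. Here $d$ and $d^*$ are the primal and dual fat-shattering dimensions at scale $c\varepsilon$, and $d^*$ can be as large as $2^d$. We remove the dual dimension in exchange for a finer scale. If $d$ is the primal dimension at scale $c\varepsilon/R$, then every class has a scheme of size $\mathrm{poly}(d,R)\exp(O(d\log^2R/R))$. The size is $O(R^2\log R)$ once $R$ exceeds a constant multiple of $d\log^2R$. For classes of finite sequential dimension $s$, we obtain size nearly linear in $d\,s^{1/R}$, up to a factor polynomial in $R$. As applications, we give polynomial and nearly linear bounds for classes of polynomial growth.

## 1 Introduction

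A sample compression scheme keeps a few examples from a labeled sample and recovers all the other labels from them. Littlestone and Warmuth [15] showed that such schemes generalize, and asked whether every learnable class has one. Moran and Yehudayoff [17] answered this for binary classes, with a size governed by the product of the VC dimension and its dual.

Hanneke, Kontorovich and Sadigurschi [12] carried that result over to regression. Their main theorem recovers every label to within $\varepsilon$ from a compression of size
$$\tilde O\big(d(c\varepsilon)\,d^*(c\varepsilon)\big),\tag{1}$$
where $d(\cdot)$ and $d^*(\cdot)$ are the primal and dual fat-shattering dimensions. However small $c$ is, the second factor can be $2^{d(c\varepsilon)}$.

Cai et al. [9] recently obtained size $O(d^2\log^2d)$ for binary classes. Their proof counts label patterns, and it extends to classes of finite pseudo-dimension. A fat-shattering bound gives no comparable count, even after rounding, because fluctuations below its scale are unconstrained. To our knowledge, (1) has remained the best general fat-shattering bound that is independent of the sample size.

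**Our contribution.** We show that scale can be traded for size.

(a) For every class, measuring the primal dimension at a scale $R$ times finer divides the exponent by nearly $R$. The new ingredient is a dichotomy. Either a short random list of weak hypotheses is already accurate, or subsampling them at suitably chosen rates gives an accurate family whose members are told apart by few examples.

(b) When $R$ slightly exceeds the dimension, the size is nearly quadratic in $R$. This extends the theorem of [9], up to logarithms, to a scale-sensitive hypothesis.

(c) When the sequential fat-shattering dimension is finite, essentially its $R$-th root can replace the dual dimension.

## 2 Definitions and notation

Let $\mathcal F\subseteq[0,1]^{\mathcal X}$ be nonempty. Points $x_1,\dots,x_n$ are *$t$-shattered* if there are $r_1,\dots,r_n$ such that, for each $\sigma\in\{\pm1\}^n$, some $f\in\mathcal F$ satisfies $\sigma_i(f(x_i)-r_i)\ge t$ for all $i$. The *fat-shattering dimension* $d(t)$ is the supremum of such $n$. The *sequential* dimension $s(t)$ is defined in the same way, except that $(x_i,r_i)$ may depend on $\sigma_1,\dots,\sigma_{i-1}$.

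A *uniformly $\varepsilon$-approximate compression scheme* is a pair of maps $(\kappa,\rho)$. Given $S=((x_i,y_i))_{i\in[m]}$ with $y_i=f^*(x_i)$ for some $f^*\in\mathcal F$, the map $\kappa$ returns a subsequence of $S$ and a bit string. The function $\hat f=\rho(\kappa(S))$ must satisfy $\max_i|\hat f(x_i)-y_i|\le\varepsilon$. The *size* is the largest number of examples plus bits, over samples of all lengths. Below, "scheme" always means this.

We write $\|v\|_W=\max_{i\in W}|v(i)|$, and identify a multiset with its empirical distribution. The letters $c,C$ denote positive universal constants.

## 3 Main results

Throughout, $0<\varepsilon\le1$, $R\ge2$ is an integer, and
$$d=\max\{1,\,d(c\varepsilon/R)\}<\infty .$$

**Theorem 1 (Trading scale for size).** *$\mathcal F$ has a scheme of size at most*
$$(dR)^{C}\exp\!\Big(\frac{C\,d\log^2R}{R}\Big).$$

Choosing $R$ with $C\log^2R/R\le a/2$ makes the base of the exponential arbitrarily close to $1$, at a scale still proportional to $\varepsilon$.

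**Corollary 2.** *For every $a>0$ there are $c_a,C_a>0$ such that, for every $\varepsilon$, every class has a scheme of size at most $C_a\,2^{a\,d(c_a\varepsilon)}$.*

For large $R$ the exponential factor disappears, and we can sharpen the polynomial.

**Theorem 3 (Near-quadratic compression).** *If $R\ge C\,d\log^2R$, then $\mathcal F$ has a scheme of size $O(R^2\log R)$.*

**Theorem 4 (Near-linear compression).** *Suppose $s=\max\{1,s(\varepsilon/16)\}$ is finite, and let $\Gamma=Cs\log(2s/\varepsilon)$. Then $\mathcal F$ has a scheme of size $O(k\log k)$, where*
$$k=O\big(d\,R^3\log^2R\cdot\Gamma^{1/R}\log\Gamma\big).$$

Section 8 applies these results to classes with $d(t)\le At^{-\alpha}$, for which (1) can be exponential in $A$. We obtain polynomial size on every domain when $\alpha<1$. For every $\alpha$, we obtain size $A\varepsilon^{-\alpha}\,\mathrm{polylog}(An/\varepsilon)$ on $n$-bit inputs.

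Our results concern size only, and unlike [12] we give no running-time guarantee. The bound (1) can still be better when $d^*$ is small. We do not settle whether size $\mathrm{poly}(d(c\varepsilon))$ is possible for all classes with one universal $c$.

## 4 Related work

The closest works are [12] and [9]. From [9] we take the use of retained examples to specify a pool of cell representatives, reconstruction by multiplicative weights on that pool, and the plan of refining cells until a counting bound intervenes. Section 6.2 also adapts their maximal-lottery argument. That argument separates nearby quantiles only by a proportionally small margin, so at a fixed scale it yields a constant number of bits per round. Theorem 1 needs many bits per round, and Section 6.1 obtains them by a different method. Its first step is a minimax argument in the style of [17].

The dual dimension also appears in the schemes of Attias et al. [5] and Aiyer et al. [1]; see [14] for its relation to the primal dimension. Attias, Hanneke and Ramaswami [6] reduce regression to binary compression in terms of the pseudo-dimension. For the weaker requirement of small *average* loss, bounds without the dual dimension are given in [10, 21].

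For binary classes, bounds depending mildly on the class size, domain size or Littlestone dimension appear in [16, 3, 4]. Theorem 4 is a real-valued result of this kind. Its convex potential follows the martingale renorming method of Pisier [18], and is bounded using the experts construction of [8, 19]. Rudelson and Vershynin [20] proved a similar exchange of scale for a small exponent in the setting of covering numbers.

## 5 Sampling Real-Valued Functions

Fix a sample $S$ with target $f^*$. The *residual* of $f\in\mathcal F$ is the vector $\bar f\in[-1,1]^m$ obtained by clipping $(f(x_i)-y_i)/\varepsilon$ to $[-1,1]$. The residual of $f^*$ is zero. Clipping is monotone and $1$-Lipschitz, so the residuals have fat-shattering dimension at most $d(t\varepsilon)$ at scale $t$.

We use the following consequence of the sup-norm entropy bound of [20], which refines [2].

**Lemma 5 ([20]).** *There are universal $c_0,C_0>0$ with the following property. Let $0<t<1/2$ and $v,\lambda\ge1$. If $G\subseteq[-1,1]^n$ has fat-shattering dimension at most $v$ at scale $c_0t$, and $n\le\lambda v$, then $G$ is covered by $\exp(C_0v\log^2(2\lambda/t))$ sup-norm balls of radius $t$.*

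Each proof below uses a parameter $\eta\le1/8$ equal to a universal constant divided by $R$. We take $c$ small enough that $d$ bounds the dimension of the residuals at scale $c_0\eta/4$. Let $\mathcal N(n)$ be the largest $\eta/4$-covering number of the residuals on a set of at most $n$ indices. Then
$$\log\mathcal N(\lambda d)=O\big(d\log^2(\lambda R)\big)\qquad(\lambda\ge1).\tag{2}$$

The next lemma is a standard symmetrization argument with a margin.

**Lemma 6.** *Let $D$ be a distribution on $[m]$ and $0<b<1$. There is a multiset $T$ of $O(db^{-2}\log^2(R/b))$ indices such that, for every $u=|\bar f-\bar g|$ with $f,g\in\mathcal F$ and every $\theta\in\{0,\eta,2\eta,\dots\}$,*
$$\sqrt{D(u>\theta+\eta)}\le\sqrt{T(u>\theta)}+b,\qquad \sqrt{T(u>\theta+\eta)}\le\sqrt{D(u>\theta)}+b .$$

*Proof.* Let $\hat p$ be the frequency in $n$ draws of an event of probability $p$. Chernoff's bound and the inequality $\mathrm{KL}(\hat p\|p)\ge(\sqrt{\hat p}-\sqrt p)^2$ give
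$$\Pr\big(|\sqrt{\hat p}-\sqrt p|>b/3\big)\le2e^{-nb^2/9}.$$
This also holds for draws without replacement [13].

Draw $T,T'\sim D^n$ independently, with $n$ large enough that this bound is at most $1/2$. Suppose $T$ fails for some $(u,\theta)$. With probability at least $1/2$, the violation persists with $T'$ in place of $D$ and $2b/3$ in place of $b$.

On $T\cup T'$, the functions $u$ have an $\eta/2$-cover of size $\mathcal N(2n)^2$. If $v$ covers $u$, then the set $E=\{v>\theta+\eta/2\}$ lies between $\{u>\theta+\eta\}$ and $\{u>\theta\}$. Hence $|\sqrt{T(E)}-\sqrt{T'(E)}|>2b/3$.

Given the combined multiset, each of $T,T'$ is a uniformly random half of it. So for each fixed $E$, the last event has probability at most $4e^{-nb^2/9}$. Altogether, $T$ fails with probability at most
$$8(2/\eta+1)\,\mathcal N(2n)^2e^{-nb^2/9}.$$
By (2), this is less than $1$ for some $n$ of the stated order. ∎

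Taking $b^2=\beta$ gives a set $U$ of $O(d\beta^{-1}\log^2(R/\beta))$ indices such that, for all $f,g,\theta$ as above,
$$\|\bar f-\bar g\|_U\le\theta\quad\Longrightarrow\quad D(|\bar f-\bar g|>\theta+\eta)\le\beta.\tag{3}$$
We call such a set a *$\beta$-net* for $D$.

## 6 From Pools to Compression

Fix a well-ordering $\prec$ of $\mathcal F$, independent of $S$. The *pattern* of $f$ on $W\subseteq[m]$ is $(\lfloor\bar f(i)/\eta\rfloor)_{i\in W}$. Functions with the same pattern form a *$W$-cell*, and their residuals differ by less than $\eta$ on $W$.

Let $\mathrm{rep}_W(f)$ be the first function in the $W$-cell of $f$, and let $\mathrm{Pool}(W)$ be the set of these representatives. The pool is determined by the labeled examples indexed by $W$. It has at most $(2/\eta+2)^{|W|}$ members, and it grows with $W$. We may therefore work inside the finite class $H=\mathrm{Pool}([m])$.

For a distribution $\nu$ on $H$, put
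$$\mathrm{err}(\nu)=\max_{i\in[m]}\mathbb E_{f\sim\nu}|\bar f(i)|.$$
The point mass $\nu_0$ at $\mathrm{rep}_{[m]}(f^*)$ has error at most $\eta$.

**Lemma 7.** *If some distribution on $\mathrm{Pool}(W)$ has error at most $1/4$, then $S$ can be compressed to size $O(1+|W|\log R)$, with a reconstruction map that does not depend on $S$.*

*Proof.* Give each pool member weight $1$. Call $f$ wrong at $i$ if $|f(x_i)-y_i|>\varepsilon$. While there is an index at which the wrong functions carry at least half the weight, record it and halve their weights.

After $t$ updates the total weight is at most $|\mathrm{Pool}(W)|(3/4)^t$. Averaging over the assumed distribution shows that some member has weight at least $2^{-t/4}$. Thus $t\le9\ln|\mathrm{Pool}(W)|$.

Retain $W$ and the recorded examples. The side information marks the members of $W$ and gives the multiplicities in unary. The reconstruction recomputes the weights and outputs the pointwise weighted median. At every sample point more than half the weight is within $\varepsilon$ of the label, so the median is too. ∎

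We search for such a $W$ by repeatedly refining a pair $(W,\nu)$.

**Definition 8.** An *$(L,n,p)$-step* from $(W,\nu)$ consists of sets $W_1,\dots,W_L\subseteq[m]$ of size at most $n$ and a Markov kernel $f\mapsto(f',\tau)\in H\times\{0,\dots,L\}$ such that, for $f\sim\nu$:

1. $f'$ lies in the $W$-cell of $f$;
2. $\Pr(\tau\ne0)\ge1/4$;
3. $\Pr(\tau=t,\ \|\bar f'-v\|_{W_t}\le2\eta\mid f)\le p$ for all $f\in\operatorname{supp}\nu$, all $t\ge1$ and all vectors $v$.

The step leads to the pair consisting of $W\cup W_1\cup\dots\cup W_L$ and the law of $f'$.

The following lemma replaces the count of patterns.

**Lemma 9.** *If there are $R$ consecutive $(L,n,p)$-steps with $p\le1$, then*
$$p^{-R/8}\le8(L+1)^R\,\mathcal N(Rn).$$

*Proof.* Compose the kernels to get a Markov chain $f_0,\dots,f_R$ with labels $\tau=(\tau_1,\dots,\tau_R)$. Let $W_{r,t}$ be the sets of step $r$, with $W_{r,0}=\emptyset$. By condition 1, $\bar f_R$ is within $\eta$ of $\bar f_r$ on each $W_{r,t}$.

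Fix a label sequence $\mathbf t$ with $j$ nonzero entries, and cover the residuals on $\bigcup_rW_{r,t_r}$ by $\mathcal N(Rn)$ balls of radius $\eta$. If $\bar f_R$ lies in the ball around $v$, then every $\bar f_r$ is within $2\eta$ of $v$ on $W_{r,t_r}$. Condition 3 and the Markov property give
$$\Pr(\tau=\mathbf t)\le\mathcal N(Rn)\,p^{j}.$$

By condition 2, the expected number of nonzero labels is at least $R/4$. So there are at least $R/8$ of them with probability at least $1/8$. Summing the displayed bound over these label sequences proves the claim. ∎

### 6.1 Arbitrary Classes

Set
$$\eta=\frac1{6000R},\qquad\delta=40\eta,\qquad q=\lceil400/\delta^2\rceil,\qquad B=64q/\delta^2 .$$
Let $n_0=O(dR\log^2R)$ and $n_1=O(dR^3\log^2R)$ be the size bounds for $\eta$-nets and $\delta/(32q)$-nets, respectively.

Fix $(W,\nu)$. For $U\subseteq[m]$ with $|U|\le n_0$, define
$$f^U=\mathrm{rep}_{W\cup U}(f),\qquad e_{f,U}=\big|\overline{f^U}-\bar f\big|\in[0,2]^m .$$
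If $U$ is an $\eta$-net for $D$, then (3) gives $\mathbb E_{i\sim D}\,e_{f,U}(i)\le4\eta$ for every $f$. By the minimax theorem, there is a distribution $P$ on the sets $U$ such that $\pi=\nu\times P$ satisfies
$$\mathbb E_{(f,U)\sim\pi}\,e_{f,U}(i)\le4\eta\qquad\text{for all }i\in[m].\tag{4}$$

Let $\Omega=\operatorname{supp}\pi$. For $a:\Omega\to[0,\infty)$, write $\pi(a)=\mathbb E_\pi a$ and
$$e^a_U=\sum_f\nu(f)\,a(f,U)\,e_{f,U},\qquad 
\mathrm{Rad}_M(a)=\mathbb E\max_{i\in[m]}\frac1M\sum_{j=1}^M\sigma_j\,e^a_{U_j}(i),$$
where the sets $U_j\sim P$ and the uniform signs $\sigma_j$ are independent.

The functional $\mathrm{Rad}_M$ is continuous, subadditive and positively homogeneous. It is nonincreasing in $M$, because an average of $M+1$ terms is the mean of its leave-one-out averages. By symmetrization,
$$\mathbb E\max_i\Big(\frac1M\sum_{j=1}^Me^a_{U_j}(i)-\mathbb E_U\,e^a_U(i)\Big)\le2\,\mathrm{Rad}_M(a).\tag{5}$$

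So small Rademacher complexity makes subsampling harmless. We now show that large complexity makes the sampled functions easy to tell apart.

**Lemma 10.** *Let $M\ge2$ and $\Omega'\subseteq\Omega$. Suppose $\mathrm{Rad}_M(a)\ge\delta\pi(a)$ for all $a\ge0$ supported on $\Omega'$. Draw $U_1,\dots,U_{qM}$ independently from $P$. As a function of these draws, one can declare some pairs $(f,j)$ exposed and choose a set $W'$ of at most $n_1$ indices so that:*

1. *$\Pr((f,j)\text{ is exposed}\mid U_j=U)\ge0.99$ whenever $(f,U)\in\Omega'$;*
2. *for every $f$ and $v$, at most $B$ exposed pairs $(f,j)$ have $\|\overline{f^{U_j}}-v\|_{W'}\le2\eta$.*

*Proof.* If $\Omega'$ is empty, expose nothing. Otherwise consider the following finite game. One player chooses $(f,U)\in\Omega'$. The other chooses a rule mapping $(U_j,\sigma_j)_{j\le M}$ to an index $I\in[m]$, and receives
$$\frac1M\sum_{j=1}^M\mathbb E\big[\sigma_j\,e_{f,U}(I)\mid U_j=U\big].$$
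A mixed strategy of the first player has a density $a$ with respect to $\pi$, and the best reply earns $\mathrm{Rad}_M(a)\ge\delta$. Hence some randomized rule earns at least $\delta$ against every pair in $\Omega'$.

Given the $qM$ draws, perform the following experiment. Choose $M$ distinct positions uniformly, in random order, give them independent uniform signs $\sigma_j$, and apply the rule to get $I$. Set $\sigma_j=0$ at the other positions. Write $\mathbb E'$ for expectation over this experiment with the draws fixed, and define
$$z(f,j)=\mathbb E'\big[\sigma_je_{f,U_j}(I)\mid\sigma_j\ne0\big]=q\,\mathbb E'\big[\sigma_je_{f,U_j}(I)\big].$$
Declare $(f,j)$ exposed if $z(f,j)\ge\delta/2$. Let $D$ be the law of $I$ in the experiment, and let $W'$ be a $\delta/(32q)$-net for $D$.

*Part 1.* Condition on $U_j=U$. Then $z(f,j)$ is a U-statistic of order $M-1$ in the other $qM-1$ draws. Its mean is at least $\delta$, and its kernel takes values in $[-1,1]$. It is an average of means of $q$ independent copies of that kernel, so its variance is at most $1/q$. Chebyshev's inequality bounds the probability of not being exposed by $4/(q\delta^2)\le0.01$.

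*Part 2.* Fix an exposed pair $(f,j')$ whose residual lies in the given ball, and put $u=e_{f,U_{j'}}(I)$. The variables $\sqrt q\,\sigma_j$ are orthonormal under $\mathbb E'$, so Bessel's inequality gives
$$\sum_j\big(q\,\mathbb E'[\sigma_ju]\big)^2\le4q .$$
Thus at most $B$ positions satisfy $q\,\mathbb E'[\sigma_ju]>\delta/4$.

Let $(f,j)$ be exposed, with $j$ not among these positions. The variable $Z=|\overline{f^{U_j}}(I)-\overline{f^{U_{j'}}}(I)|$ is at least $|e_{f,U_j}(I)-u|$, so $\mathbb E'[Z\mid\sigma_j\ne0]\ge\delta/4$. Since $Z\le2$ and $\delta/8=5\eta$, it follows that
$$D(Z>5\eta)\ge\frac{\delta}{16q}.$$
By (3), the two residuals differ by more than $4\eta$ on $W'$. So the residual of $f^{U_j}$ is outside the ball. ∎

Different parts of $\pi$ may pass from large to small complexity at different values of $M$. We therefore cut $\pi$ into slices and subsample each at its own rate.

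**Lemma 11.** *Let $L=\lceil\log_2(40B\,\mathcal N(n_1))\rceil$, and let $k\ge64/\delta^2$ be an integer. At least one of the following holds.*

1. *For some $W'$ with $|W'|\le|W|+kn_0$, a distribution on $\mathrm{Pool}(W')$ has error at most $8(\mathrm{err}(\nu)+168\eta)$.*
2. *There is an $(L,n_1,64/(\delta^2k))$-step from $(W,\nu)$ that increases the error by at most $168\eta$.*

*Proof.* Let $M_t=2^tk$. For $t=0,\dots,L$, choose $a_t$ to maximize $\pi(a_t)$ subject to
$$0\le a_t\le1-\sum_{r<t}a_r,\qquad\mathrm{Rad}_{M_t}(a_t)\le\delta\,\pi(a_t).$$
The feasible set is compact and contains zero.

Let $\Omega_t$ be the support of $1-\sum_{r\le t}a_r$. Every $a\ge0$ supported on $\Omega_t$ has $\mathrm{Rad}_{M_t}(a)\ge\delta\pi(a)$, since otherwise a small multiple of $a$ could be added to $a_t$. So Lemma 10 applies to $(\Omega_t,M_t)$.

Apply it first with $t=L$. By part 2, each $f$ belongs to at most $B\,\mathcal N(n_1)$ exposed pairs. By part 1, the expected number for $f\sim\nu$ is at least $0.99\,\pi(\Omega_L)\,qM_L$. Therefore $\pi(\Omega_L)\le1/20$, and
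$$\sum_{t=0}^L\pi(a_t)\ge\frac{19}{20}.\tag{6}$$

*Case 1: $\pi(a_0)\ge1/4$.* Draw $U_1,\dots,U_k$ from $P$, and put mass $\nu(f)a_0(f,U_j)/k$ on $f^{U_j}$ for each $f$ and $j$. This measure is supported on $\mathrm{Pool}(W\cup U_1\cup\dots\cup U_k)$. By Chebyshev's inequality, its total mass is at least $1/8$ with probability at least $3/4$.

By (4) and (5), $\Delta=\max_i\frac1k\sum_je^{a_0}_{U_j}(i)$ has mean at most $4\eta+2\delta=84\eta$. So some outcome has total mass at least $1/8$ and $\Delta\le168\eta$. By the triangle inequality, the integral of the absolute residual at any index is at most $\mathrm{err}(\nu)+\Delta$. Normalizing gives the first alternative.

*Case 2: $\pi(a_0)<1/4$.* For each $t\in[L]$, independently draw $N_t=qM_{t-1}$ sets $U_{t,j}$ from $P$. Lemma 10, applied to $(\Omega_{t-1},M_{t-1})$, gives exposed pairs and a set $W_t$. Define
$$w(f)=\sum_{t=1}^L\frac1{N_t}\sum_{j=1}^{N_t}a_t(f,U_{t,j}).$$
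For each $t$ and each pair $(f,j)$ exposed in the $t$-th sample, the kernel sends $f$ to $(f^{U_{t,j}},t)$ with probability
$$\frac{a_t(f,U_{t,j})}{N_t\max\{1,w(f)\}} .$$
With the remaining probability it returns $(f,0)$. Condition 1 of Definition 8 is immediate. Condition 3 holds because $B/N_t\le64/(\delta^2k)$.

For condition 2, note that $w(f)$ has mean at most $1$ and variance at most $1/q$. The normalization loses mass at most $(w(f)-1)_+$, whose expectation is thus at most $1/20$. Since $a_t$ is supported on $\Omega_{t-1}$, Lemma 10 and (6) show that $\Pr(\tau\ne0)$ has mean, over the draws, at least
$$0.99\Big(\frac{19}{20}-\frac14\Big)-\frac1{20}>\frac58 .$$
Hence condition 2 holds with probability greater than $1/2$.

Finally, the error increases by at most
$$\Delta=\max_i\sum_{t=1}^L\frac1{N_t}\sum_{j=1}^{N_t}e^{a_t}_{U_{t,j}}(i).$$
Using $\sum_ta_t\le1$, the bound $N_t\ge M_t$, and (4) and (5), we get
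$$\mathbb E\Delta\le4\eta+2\sum_t\mathrm{Rad}_{M_t}(a_t)\le4\eta+2\delta=84\eta .$$
So $\Delta\le168\eta$ with probability at least $1/2$, and some outcome meets both requirements. ∎

*Proof of Theorem 1.* Take
$$k=\Big\lceil128\,\delta^{-2}(L+1)^8\big(8\,\mathcal N(Rn_1)\big)^{8/R}\Big\rceil ,$$
and apply Lemma 11 repeatedly, starting from $(\emptyset,\nu_0)$. By Lemma 9, the second alternative cannot occur $R$ times in a row.

The first alternative then gives a set $W'$ of at most $RLn_1+kn_0$ indices. Its pool supports a distribution of error at most $8(168R+1)\eta<1/4$. By (2), both $L$ and $\log\mathcal N(Rn_1)$ are $O(d\log^2R)$. Lemma 7 now gives the stated size. ∎

### 6.2 The Near-Quadratic Regime

Here we use the maximal lottery of Cai et al. [9], with Lemma 9 in place of their entropy count. Set
$$\xi=2^{-16}/10,\qquad\eta=\frac{\xi}{48R},\qquad\delta=\frac{5\eta}{\xi},\qquad n=\lceil\eta^{-1}\ln(1/\xi)\rceil .$$

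**Lemma 12.** *For every $(W,\nu)$, at least one of the following holds.*

1. *Adding $O(dR\log^2R)$ indices to $W$ gives a pool supporting a distribution of error at most $2(\mathrm{err}(\nu)+\delta)$.*
2. *There is a $(1,n,2^{-16})$-step that increases the error by at most $\delta$.*

*Proof.* Let $K$ be the polytope of distributions on $H$ with the same $W$-cell masses as $\nu$ and error at most $\mathrm{err}(\nu)+\delta$. We ignore cells of mass zero. For $\mu\in K$ and $h$ in a cell $Q$, define
$$r_\mu(h)=\mu(\{g:g\prec h\}\mid Q)+\tfrac12\mu(h\mid Q).$$
The payoff $\mathbb E_{\mu'}r_\mu$ is affine in each of $\mu,\mu'\in K$, and $\mathbb E_{\mu'}r_\mu+\mathbb E_\mu r_{\mu'}=1$. By the minimax theorem, some $\mu\in K$ has $\mathbb E_{\mu'}r_\mu\ge1/2$ for all $\mu'\in K$. Write $r=r_\mu$.

Thus $\mu$ minimizes $\mathbb E_{\mu'}r$ over $K$, with value $1/2$. Linear programming duality gives $\lambda_i\ge0$ such that $\mu$ minimizes
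$$\mathbb E_{\mu'}r+\sum_i\lambda_i\big(\mathbb E_{h\sim\mu'}|\bar h(i)|-\mathrm{err}(\nu)-\delta\big)$$
over all distributions with the prescribed cell masses, again with value $1/2$. Substituting $\nu$ shows that $\sum_i\lambda_i\le1/(2\delta)$. Moreover, each $h\in\operatorname{supp}\mu$ minimizes $r(h)+\sum_i\lambda_i|\bar h(i)|$ within its cell.

Let $D$ be proportional to $\lambda$, or arbitrary if $\lambda=0$. For $h\in\operatorname{supp}\mu$ and $g\in H$ in the same cell, we obtain $\mathbb E_D|\bar h-\bar g|\ge2\delta(r(h)-r(g))$. Since $2\delta\xi=10\eta$,
$$r(h)-r(g)\ge\xi\quad\Longrightarrow\quad D(|\bar h-\bar g|>5\eta)\ge5\eta/2.\tag{7}$$

Call $h\in\operatorname{supp}\mu$ *heavy* if its conditional mass in its cell is at least $2\xi$, and *light* otherwise.

Suppose heavy functions carry mass at least $1/2$, and let $U$ be an $\eta$-net for $D$. A heavy $h$ has $r(h)-r(g)\ge\xi$ for every earlier $g\in H$ in its cell. By (7) and (3), their patterns on $U$ differ, so $h\in\mathrm{Pool}(W\cup U)$. Conditioning $\mu$ on the heavy functions gives the first alternative.

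Otherwise, let $W_1$ consist of $n$ independent draws from $D$, and fix a light $h$. Within its cell, the values of $r$ are the midpoints of consecutive intervals whose lengths are the conditional masses. So the light $g$ with $|r(g)-r(h)|<\xi$ have conditional mass at most $4\xi$. By (7), applied in the appropriate order, every other light $g$ in the cell satisfies $\|\bar g-\bar h\|_{W_1}\le4\eta$ with probability at most $(1-\eta)^n\le\xi$.

Call the light function $h$ *exposed* if the light functions in its cell that are within $4\eta$ of it on $W_1$ have conditional mass at most $10\xi$. By Markov's inequality, this happens with probability at least $1/2$. We can therefore fix $W_1$ so that the exposed functions have mass at least $1/4$.

Given $f$, draw $f'$ from $\mu$ conditioned on the cell of $f$. Set $\tau=1$ if $f'$ is exposed and $\tau=0$ otherwise. Then $f'$ has law $\mu$. Within any cell, a ball of radius $2\eta$ on $W_1$ contains exposed functions of conditional mass at most $10\xi=2^{-16}$. This is the required step. ∎

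*Proof of Theorem 3.* Apply Lemma 12 repeatedly from $(\emptyset,\nu_0)$. If there were $R$ consecutive steps, Lemma 9 would give
$$2^R\le8\,\mathcal N(Rn)=\exp(O(d\log^2R)),$$
contrary to the hypothesis. So the first alternative occurs, with error at most $2(\eta+R\delta)\le1/4$, on a set of $O(Rn+dR\log^2R)=O(R^2)$ indices. Now apply Lemma 7. ∎

## 7 From Convex Potentials to Compression

Let $\mathcal M$ be the set of finitely supported distributions on $\mathcal F$. Call $\nu_+,\nu_-\in\mathcal M$ *separated* if, for some $x$ and $r$,
$$\nu_+\big(f(x)\ge r+\varepsilon/4\big)-\nu_-\big(f(x)>r-\varepsilon/4\big)\ge1/4 .$$

**Lemma 13.** *With $\Gamma$ as in Theorem 4, there is a convex function $\Phi_0:\mathcal M\to[-\Gamma,0]$ such that every separated pair satisfies*
$$\Phi_0\Big(\frac{\nu_++\nu_-}2\Big)\le\frac{\Phi_0(\nu_+)+\Phi_0(\nu_-)}2-1 .\tag{8}$$

*Proof.* We first recall the experts construction of [8, 19]. Cut $[0,1]$ into half-open intervals of length $\varepsilon/8$. Given a nonempty subclass and a point $x$, call an interval *full* if restricting $f(x)$ to it leaves a nonempty class with the same sequential dimension at scale $\varepsilon/16$. Two nonadjacent intervals cannot both be full, as their shattered trees could be joined under $x$. So some value is within $\varepsilon/8$ of every point of every full interval.

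An expert starts with $\mathcal F$ and predicts this value, except at no more than $s$ prescribed times. At those times it restricts its class to a prescribed interval and predicts an endpoint of that interval. For any $f$, the interval containing $f(x_t)$ can fail to be full at most $s$ times under these restrictions. We thus have at most $N=(1+9n/\varepsilon)^s$ online predictors such that, for every $f$ and $x_1,\dots,x_n$, one of them is always within $\varepsilon/8$ of $f(x_t)$.

Now consider finite trees labeled by $\mathcal M$, in which each internal label is a specified convex combination of its children's labels. The coefficients define a random path from the root. A node may be *marked* if it has two equally weighted, separated children. Let $-\Phi_0(\nu)$ be the supremum, over trees with root label $\nu$, of the expected number of marked nodes on the path. Joining two trees under a new root proves convexity and (8), once we show that this supremum is bounded.

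Follow the random path and draw $f$ from the label of its leaf. At the $t$-th marked node, let $(x_t,r_t)$ witness separation and let $\sigma_t=\pm1$ indicate the child taken. Put $\sigma_t=0$ if there is no such node. For an expert with predictions $z_t$, the sum $\sum_{t\le n}\sigma_t\mathbf 1[z_t\ge r_t]$ is a martingale with increments bounded by $1$. Its maximum over the experts therefore has mean at most $\sqrt{2n\ln N}$.

On the other hand, the expert that tracks $f$ makes this sum at least
$$\sum_{t\le n}\Big(\mathbf 1\big[\sigma_t=1,\ f(x_t)\ge r_t+\tfrac\varepsilon4\big]-\mathbf 1\big[\sigma_t=-1,\ f(x_t)>r_t-\tfrac\varepsilon4\big]\Big).$$
Given that the path reaches a node, $f$ is distributed according to that node's label. By separation, the $t$-th term has mean at least $\Pr(\sigma_t\ne0)/8$.

So the path has $n$ or more marks with probability at most $8\sqrt{2\ln N/n}$. This is at most $1/2$ for some $n=O(s\log(2s/\varepsilon))$. The same holds in every subtree, so the expected number of marks is at most $2n\le\Gamma$. ∎

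The compressor adds empirical penalties to $\Phi_0$ until an accurate distribution is nearly a minimizer. It gives up accuracy only when that brings a large gain.

*Proof of Theorem 4.* Set $\eta=1/(4R)$, $K=\Gamma^{1/R}$, and
$$\Psi_j(\nu)=\max_{i\in[m]}\nu\big(|\bar f(i)|>2j\eta\big).$$
We maintain an integer $j$, a number $G$, and a function $\Phi$ equal to $\Phi_0$ plus a bounded affine function. The invariant is that some $\nu\in\mathcal M$ satisfies
$$\Psi_j(\nu)\le j\eta,\qquad\Phi(\nu)\le\inf\Phi+G.\tag{9}$$
Initially $j=0$, $G=\Gamma$, $\Phi=\Phi_0$, and $\nu$ is the point mass at $f^*$. While $G>1$, put $\Lambda=G/(K(j+1)\eta)$ and distinguish two cases.

*Case 1: some $\nu'$ has $\Phi(\nu')+\Lambda\Psi_{j+1}(\nu')\le\inf\Phi+G/K$.* Then $\nu'$ satisfies (9) with $(j+1,G/K)$ in place of $(j,G)$, and we make this replacement.

*Case 2: there is no such $\nu'$.* The minimax theorem for finitely many convex functions [11] gives a distribution $D$ on $[m]$ such that
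$$\Phi(\nu')+\Lambda\,\mathbb E_{f\sim\nu'}D\big(|\bar f|>(2j+2)\eta\big)\ge\inf\Phi+\Lambda(j+1)\eta\qquad\text{for all }\nu'.$$
Lemma 6, with $g=f^*$ and $b=\eta/12$, gives a multiset $T$ of $O(dR^2\log^2R)$ indices such that, for all $f$,
$$D\big(|\bar f|>(2j+2)\eta\big)-\frac\eta4\ \le\ T\big(|\bar f|>(2j+1)\eta\big)\ \le\ D\big(|\bar f|>2j\eta\big)+\frac\eta4 .$$
Retain $T$, and add $\Lambda\,\mathbb E_{f\sim\nu'}T(|\bar f|>(2j+1)\eta)$ to $\Phi(\nu')$ for every $\nu'$. The infimum rises by at least $\Lambda(j+\frac34)\eta$, while $\Phi(\nu)$ rises by at most $\Lambda(j+\frac14)\eta$. So (9) holds with $G-\Lambda\eta/2$ in place of $G$, and we make this replacement.

Case 1 occurs at most $R$ times, so $j<R$ throughout the loop and $j\le R$ at its end. Case 2 multiplies $G$ by at most $1-1/(2KR)$, so it occurs $O(KR\log\Gamma)$ times. The multisets therefore have total size $k$ as claimed. Their memberships and the sequence of cases can be recorded in $O(k\log k)$ bits, which lets the reconstruction recompute $\Phi$.

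By a fixed choice rule, the reconstruction picks $\hat\nu$ with $\Phi(\hat\nu)<\inf\Phi+1$ and outputs its pointwise lower median $\hat f$. At termination, (9) provides $\nu$ with $\Phi(\nu)\le\inf\Phi+1$ and
$$\nu\big(|f(x_i)-y_i|>\varepsilon/2\big)\le1/4\qquad\text{for all }i.$$
If $|\hat f(x_i)-y_i|>\varepsilon$, then $\hat\nu$ and $\nu$, in one order or the other, are separated at $x_i$ with $r=y_i\pm3\varepsilon/4$. Inequality (8) also holds for $\Phi$, so their midpoint would have value below $\inf\Phi$. This is impossible. ∎

## 8 Sample compression for classes of polynomial growth

**Corollary 14.** *Suppose $d(t)\le At^{-\alpha}$ for all $t\in(0,1)$, where $A\ge1$ and $\alpha\ge0$. Put $Z=A\varepsilon^{-\alpha}$.*

1. *If $\alpha<1$, then $\mathcal F$ has a scheme of size*
$$O_\alpha\big(Z^{2/(1-\alpha)}\log^{1+4/(1-\alpha)}(2Z)\big).$$
2. *If $|\mathcal X|\le2^n$ with $n\ge1$, then for every $\alpha$ it has a scheme of size*
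$$O_\alpha\big(Z\log^{\alpha+6}(2An/\varepsilon)\big).$$

*Proof.* In both parts $d=O_\alpha(ZR^\alpha)$. For part 1, the hypothesis of Theorem 3 holds with $R=\lceil C_\alpha(Z\log^2(2Z))^{1/(1-\alpha)}\rceil$ and $C_\alpha$ sufficiently large.

For part 2, a tree of depth $h$ shattered at scale $\varepsilon/16$ yields $2^h$ functions at pairwise sup-distance at least $\varepsilon/8$. Lemma 5, applied on all of $\mathcal X$, then gives $s=O_\alpha(Z(n+\log(2/\varepsilon))^2)$. Hence $\log\Gamma=O_\alpha(\log(2An/\varepsilon))$. With $R=2+\lceil\log_2\Gamma\rceil$, Theorem 4 gives $k=O_\alpha(ZR^{\alpha+4}\log^2R)$, and the claim follows. ∎

Neither part assumes finite pseudo-dimension. For binary classes, which have $\alpha=0$, part 1 recovers the bound of [9] up to logarithmic factors. The linear dependence on $A$ in part 2 is necessary already for binary classes.

## References

[1] S. Aiyer, Y. Mansour, S. Moran, H. Shao, T. Waknine. Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.

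[2] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.

[3] *Length-sensitive sample compression for finite VC classes.* arXiv:2612.25653, 2026.

[4] *Stable sample compression and recursive teaching at finite Littlestone dimension.* arXiv:2612.25536, 2026.

[5] I. Attias, S. Hanneke, A. Kontorovich, M. Sadigurschi. Agnostic sample compression schemes for regression. *ICML*, 2024.

[6] I. Attias, S. Hanneke, A. Ramaswami. Sample compression scheme reductions. *ALT*, 2025.

[7] P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *Rev. Econ. Stud.*, 1984. (Background on the maximal lotteries of Section 6.2.)

[8] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[9] Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang, M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.

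[10] O. David, S. Moran, A. Yehudayoff. Supervised learning through the lens of compression. *NIPS*, 2016.

[11] K. Fan, I. Glicksberg, A. J. Hoffman. Systems of inequalities involving convex functions. *Proc. AMS*, 1957.

[12] S. Hanneke, A. Kontorovich, M. Sadigurschi. Sample compression for real-valued learners. *ALT*, 2019; arXiv:1805.08254.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[14] P. Kleer, H. Simon. Primal and dual combinatorial dimensions. *Discrete Appl. Math.*, 2023.

[15] N. Littlestone, M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[16] S. Moran, A. Shpilka, A. Wigderson, A. Yehudayoff. Teaching and compressing for low VC-dimension. arXiv:1502.06187, 2015.

[17] S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM*, 2016.

[18] G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 1975.

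[19] A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.

[20] M. Rudelson, R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Ann. of Math.*, 2006.

[21] G. Zhang, Z. Yang, X. Wang. An agnostic sample compression scheme for squared loss of near-linear size in the fat-shattering dimension. arXiv:2609.29696, 2026.
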